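# Absolute error bandwidths in mean residual life estimation: a threshold at tail index 7/3

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether absolute error and squared error call for the same amount of smoothing in the local linear estimator of a mean residual life function. Errors are measured on a compact set where the density is positive and smooth and the second derivative of the target has a constant nonzero sign. The bandwidth that minimizes mean squared error is of order $n^{-1/3}$ whenever the variance is finite. Among all such life distributions with finite mean, the bandwidth that minimizes mean absolute error has this order if and only if $P(X>t)=O(t^{-7/3})$. We find its exact asymptotic form in the domains of attraction of the normal law and of the stable laws of index between 1 and 2. A moment condition of order $s$ makes it consistently estimable if and only if $s\ge 7/3$.

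*MSC:* Primary 62G05; Secondary 62G20, 62G32

*Keywords:* Mean residual life function; Local linear fitting; Mean absolute error; Bandwidth selection; Heavy tails; Spitzer's condition

## 1. Introduction

Consider a lifetime $X\ge0$ with finite mean, and write $F$ for its distribution function and $\bar F=1-F$. Its mean residual life (MRL) is $e(x)=E(X-x\mid X>x)$. For independent copies $X_1,\dots,X_n$ of $X$, put $N(x)=\#\{i:X_i>x\}$. The empirical MRL is

$$e_n(x)=\frac1{N(x)}\sum_{i=1}^n(X_i-x)^+,$$

with $e_n(x)=0$ when $N(x)=0$. Abdous and Berred (2005) smoothed $e_n$ by a local linear fit, based on a symmetric probability density $K$ on $[-1,1]$ and a bandwidth $h$. Away from the right end of the support, their estimator is

$$\hat e_{n,h}(x)=\int_{-1}^1K(u)\,e_n(x+hu)\,du. \tag{1.1}$$

They approached the choice of $h$ in two ways. An expansion of the mean squared error gave a bandwidth of order $n^{-1/3}$. For practical use they adapted the double kernel method of Devroye (1989), which aims at the $L^1$ optimal bandwidth. Are these two targets essentially the same?

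Experience with other curves suggests that they are. In density estimation the $L^1$ and $L^2$ optimal bandwidths have the same order, and at a fixed point they differ by less than two percent (Hall and Wand, 1988a, b; Schucany, 1989). Wand (1990) gives the $L^1$ theory for regression. For kernel estimators of the MRL, the risk expansions known to us all concern squared error: see Guillamón et al. (1998), Fauzi and Maesono (2020) and, for high thresholds, Moriyama (2024). They reflect a second order reduction of variance, which is familiar for distribution functions (Azzalini, 1981) and for more general functionals (Kozek and Jersky, 2013).

For the MRL the answer depends on the tail of $F$, even at a fixed age $x$. Under the local assumption (A) below, the $L^1$ optimal bandwidth is of order $n^{-1/3}$ exactly when $\bar F(t)=O(t^{-7/3})$.

The exponent has a simple origin. A long right tail pushes the median of $e_n(x)$ below $e(x)$, so absolute error responds linearly to the smoothing bias. With finite variance and $h$ of order $n^{-1/3}$, this bias amounts to about $n^{-1/6}$ standard deviations. If $\bar F(t)\sim ct^{-\alpha}$ with $2<\alpha<3$, the median is displaced by about $n^{1-\alpha/2}$ standard deviations. The two orders meet at $\alpha=7/3$.

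The influence of the tail on the normal approximation is itself classical. Under a finite variance, our tail condition is that of Ibragimov (1966) for the rate $n^{-1/6}$, and formula (2.1) below is a version of the leading term of Hall (1982).

Section 2 determines the $L^1$ optimal bandwidth and compares it with the $L^2$ one. Section 3 settles which moment conditions allow it to be estimated. Power tails are worked out in Section 4, and Section 5 contains the proofs.

## 2. Asymptotic properties of the optimal bandwidths

Let $\omega$ be a probability measure with compact support $I\subset(0,\infty)$. A point mass gives a local criterion, and a uniform law gives an integrated one. We assume the following throughout.

**(A)** In a neighbourhood of $I$, $F$ has a positive and continuously differentiable density $f$. Moreover, either $e''>0$ on $I$ (the *convex case*) or $e''<0$ on $I$ (the *concave case*).

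Fix any $H>0$ so small that (A) still holds with $J=I+[-2H,2H]$ in place of $I$. Let $h_{1,n}$ and $h_{2,n}$ be any minimizers over $[0,H]$ of

$$R_n(h)=\int E|\hat e_{n,h}(x)-e(x)|\,\omega(dx),\qquad R^{(2)}_n(h)=\int E(\hat e_{n,h}(x)-e(x))^2\,\omega(dx),$$

respectively. The second criterion requires $EX^2<\infty$. Both are continuous in $h$, and $h=0$ corresponds to $e_n$. We write $\asymp$ when a ratio stays bounded away from $0$ and $\infty$ for large $n$. Put

$$B(x)=\frac{e''(x)}2\int u^2K(u)\,du,\qquad V(x)=\kappa\,\frac{e^2(x)f(x)}{\bar F^2(x)},$$

where $\kappa=\iint\max(u,u')K(u)K(u')\,du\,du'>0$.

The first theorem covers two tail regimes.

**(N)** The function $L(t)=E(X^2;X\le t)$ is slowly varying.

If $EX^2<\infty$, put $a_n=\sqrt n$ and $\tau^2(x)=\bar F(x)\operatorname{Var}(X\mid X>x)$. Otherwise take $a_n\to\infty$ with $a_n^2\sim nL(a_n)$, and put $\tau(x)=1$. Let $Z_x$ be $N(0,\tau^2(x))$ and

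$$\delta_n(x)=n\sqrt{\frac2\pi}\int_0^\infty\{1-\exp(-u^2/2)\}\,\bar F(u\tau(x)a_n)\,du. \tag{2.1}$$

**(S)** The function $\bar F$ is regularly varying with index $-\alpha$, where $1<\alpha<2$.

Take $a_n$ with $n\bar F(a_n)\to1$. For every $x$, let $Z_x$ have the stable law given by

$$E\exp(iuZ_x)=\exp\{-\Gamma(1-\alpha)\exp(-i\pi\alpha/2)\,u^\alpha\},\qquad u>0.$$

This law has a positive density on $\mathbb R$, and $P(Z_x\le0)=1/\alpha$. Put $\delta_n(x)=2/\alpha-1$.

In both regimes, let $p(x)$ be the density of $Z_x$ at $0$, and define

$$\mathcal B=\int\bar FpB^2\,d\omega,\qquad \mathcal V=\int\bar FpV\,d\omega,\qquad D_n=\int\delta_nB\,d\omega,\qquad \theta_n=a_nn^{-1/3}D_n,$$

$$\Lambda(\ell)=\int E\Big|\frac{Z_x}{\bar F(x)}+\ell B(x)\Big|\,\omega(dx),\qquad \ell\ge0.$$

**Theorem 2.1.** *Assume (A).*

*(i) Suppose that (N) holds, or that (S) holds in the concave case. Let $y_n$ be the unique positive solution of*

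$$2\mathcal By_n^2-\frac{\mathcal V}{2y_n}=\theta_n. \tag{2.2}$$

*Then*

$$h_{1,n}\sim y_nn^{-1/3},\qquad R_n(0)-R_n(h_{1,n})\sim\frac{\mathcal By_n^4+\mathcal Vy_n/2}{a_nn^{1/3}}.$$

*(ii) Suppose that (S) holds in the convex case. Then $\Lambda$ has a unique minimizer $\ell^*>0$, and*

$$h_{1,n}\sim\Big(\frac{\ell^*a_n}n\Big)^{1/2},\qquad \frac{R_n(h_{1,n})}{R_n(0)}\to\frac{\Lambda(\ell^*)}{\Lambda(0)}<1.$$

In case (ii), smoothing improves the empirical MRL at first order. The theorem is derived from the following expansion of the risk.

**Lemma 2.1.** *Assume (A) and either (N) or (S). Let $h=h_n\ge0$ satisfy $nh^2/a_n\to\ell<\infty$. Then*

$$nR_n(h)/a_n\to\Lambda(\ell). \tag{2.3}$$

*If $\ell=0$, then for every $k$,*

$$R_n(h)-R_n(0)=\frac{\mathcal Bnh^4-\mathcal Vh}{a_n}-D_nh^2+o\Big(\frac{nh^4+h}{a_n}+|D_n|h^2\Big)+O(n^{-k}). \tag{2.4}$$

The term $D_nh^2$ has no counterpart for squared error. The next theorem says exactly when it changes the order of the bandwidth. Its first part assumes neither (N) nor (S).

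**Theorem 2.2.** *Let $F$ have a finite mean and satisfy (A).*

*(i) We have $h_{1,n}\asymp n^{-1/3}$ if and only if $\bar F(t)=O(t^{-7/3})$ as $t\to\infty$.*

*(ii) If $EX^2<\infty$, then*

$$h_{2,n}\sim\Big(\frac{\int V\,d\omega}{4n\int B^2\,d\omega}\Big)^{1/3}. \tag{2.5}$$

*If in addition $\omega$ is a point mass, then $h_{1,n}/h_{2,n}\to1$ if and only if $\bar F(t)=o(t^{-7/3})$.*

For a point mass, (2.5) is the bandwidth found by Abdous and Berred (2005, Section 3), once the sign of their term of order $h/n$ is corrected. We verify it here for the exact minimizer and under a second moment only, as the comparison requires.

## 3. Data-driven choice of the bandwidth

By a selector we mean any sequence of positive statistics $\hat h_n=\hat h_n(X_1,\dots,X_n)$. When the variance is finite, formula (2.1) involves $\bar F$ at points of order $\sqrt n$, whereas the largest observation is $o_P(\sqrt n)$. The optimal bandwidth may therefore be governed by a part of the distribution that the sample has not reached.

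**Theorem 3.1.** *Fix $K$, $\omega$ and $s\ge1$. A selector such that $\hat h_n/h_{1,n}\to1$ in probability, for every $F$ satisfying (A) and $EX^s<\infty$, exists if and only if $s\ge7/3$.*

*More precisely, for every selector, and for each of the convex and concave cases, there is an $F$ satisfying (A), with finite moments of all orders below $7/3$, such that*

$$|\log(\hat h_n/h_{1,n})|\to\infty$$

*in probability along a subsequence.*

Thus a finite variance does not suffice for the double kernel rule, or any other rule, to recover even the order of $h_{1,n}$. The failure occurs at one fixed distribution. The theorem concerns the bandwidth itself and makes no claim about the risk of $\hat e_{n,\hat h_n}$.

## 4. Examples

Suppose that (A) holds and $\bar F(t)\sim ct^{-\alpha}$ with $\alpha>1$. Both cases of (A) occur for every $\alpha$. Indeed, one may insert

$$e(x)=2+\frac{x}{\alpha-1}\pm\frac12\exp(-x)$$

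in the inversion formula $\bar F(x)=\{e(0)/e(x)\}\exp\{-\int_0^x dy/e(y)\}$. The generalized Pareto laws themselves are excluded, since their MRL is linear.

For $2<\alpha<7/3$, formula (2.1) gives $|\theta_n|\asymp n^{7/6-\alpha/2}$. For $\alpha=2$ we have $a_n^2\asymp n\log n$ and $|\theta_n|\asymp n^{1/6}(\log n)^{-1/2}$. For $\alpha<2$ we have $a_n\asymp n^{1/\alpha}$. By (2.2),

$$y_n\sim\Big(\frac{\theta_n}{2\mathcal B}\Big)^{1/2}\ \text{ if }\theta_n\to+\infty,\qquad y_n\sim\frac{\mathcal V}{2|\theta_n|}\ \text{ if }\theta_n\to-\infty. \tag{4.1}$$

The results of Section 2 now yield Table 1.

**Table 1.** Orders of $h_{1,n}$ and of the relative gain $1-R_n(h_{1,n})/R_n(0)$

| Tail index | Convex: $h_{1,n}$ | Convex: gain | Concave: $h_{1,n}$ | Concave: gain |
|---|---|---|---|---|
| $\alpha\ge7/3$ | $n^{-1/3}$ | $n^{-1/3}$ | $n^{-1/3}$ | $n^{-1/3}$ |
| $2<\alpha<7/3$ | $n^{-(\alpha-1)/4}$ | $n^{2-\alpha}$ | $n^{-(3-\alpha)/2}$ | $n^{-(3-\alpha)/2}$ |
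| $\alpha=2$ | $(n\log n)^{-1/4}$ | $(\log n)^{-2}$ | $(n^{-1}\log n)^{1/2}$ | $(n\log n)^{-1/2}$ |
| $1<\alpha<2$ | $n^{-(\alpha-1)/(2\alpha)}$ | $1$ | $n^{-1/\alpha}$ | $n^{1-3/\alpha}$ |

In the concave case with $2<\alpha<7/3$, expansion (2.4) also gives $R_n(h_{2,n})>R_n(0)$ for all large $n$. The best bandwidth for squared error is then worse, in absolute error, than no smoothing at all.

## 5. Proofs

The letters $c$ and $C$ denote positive constants. All estimates are for large $n$ and are uniform in $x\in I$. A term is called *negligible* if it is $O(n^{-k})$ for every $k$.

Let $h=h_n\to0$, and put

$$b=x+h,\qquad v(y)=y+e(y),\qquad M=N(b),\qquad r^2=h^4+h/n.$$

Define $X_i'=X_i$ if $X_i\le b$ and $X_i'=v(b)$ otherwise. Let $e_n'$ be the empirical MRL of $X'=(X_1',\dots,X_n')$, and let $T=\sum_i(X_i-X_i')$. Given $X'$, the variable $T$ is a sum of $M$ independent centred variables, each distributed as $X-v(b)$ given $X>b$. In particular, $T$ and $X'$ are independent given $M$.

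If $M\ge1$ and $y\le b$, then $e_n(y)=e_n'(y)+T/N(y)$. Hence, for $j\in\{0,h\}$,

$$\hat e_{n,j}(x)-e(x)=A_jT+\beta_j, \tag{5.1}$$

where

$$A_j=\int\frac{K(u)}{N(x+ju)}\,du,\qquad \beta_j=\int K(u)\,e_n'(x+ju)\,du-e(x).$$

Both $A_j$ and $\beta_j$ are functions of $X'$.

Let $\mathcal E$ be the event $|M/n-\bar F(b)|\le n^{-1/4}$, and write $E^\circ(\cdot)=E(\,\cdot\,;\mathcal E)$. Let $\mathcal E'\subset\mathcal E$ be the event on which also $|N(x-h)/n-\bar F(x-h)|\le n^{-1/4}$. By Hoeffding's inequality, the complements of both events have negligible probability.

Since $E(\hat e_{n,j}(x)\mid X')$ is bounded, these complements contribute negligibly to $R_n$. When $EX^2<\infty$, the conditional second moment is also bounded, and the same holds for $R_n^{(2)}$. On $\mathcal E$ we have $A_j\asymp1/n$ and $|\beta_j|\le C$. On $\mathcal E'$, uniformly in $|y-x|\le h$,

$$N(y)\sim n\bar F(x),\qquad 1/A_j\sim n\bar F(x). \tag{5.2}$$

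The first auxiliary lemma deals with $X'$, and the second with $T$.

**Lemma 5.1.** *Assume (A). Uniformly on $\mathcal E$,*

$$E(A_h^k-A_0^k\mid M)=O\{n^{-k}(h^2+h/n)\},\qquad k=1,2, \tag{5.3}$$

$$E(\beta_h-\beta_0\mid M)=B(x)h^2+o(h^2)+O(h/n). \tag{5.4}$$

*Moreover, up to negligible terms and for $j\in\{0,h\}$,*

$$E^\circ(\beta_j-B(x)j^2)^2=o(h^4)+O(h/n),\qquad E^\circ|\beta_j|^3=O(r^3+r^2/n), \tag{5.5}$$

$$E^\circ(\beta_h^2-\beta_0^2)=B^2(x)h^4-V(x)h/n+o(r^2). \tag{5.6}$$

**Proof.** For $|y-x|\le h$ we have

$$e_n'(y)=v(b)-y-\frac{G(y)}{N(y)},\qquad G(y)=\sum_i(v(b)-X_i)\mathbb 1_{[y<X_i\le b]}.$$

Put $w=(n-M)/F(b)$ and $q=M/w$. On $\mathcal E$ we have $w\sim n$ and $q=\bar F(b)+o(1)$. Given $M$, the variables $N(y)$ and $G(y)$ have variances $O(nh)$, and their means are

$$w\{q+F(b)-F(y)\}\qquad\text{and}\qquad w\int_y^b(v(b)-z)f(z)\,dz.$$

On the convex set $\{N\ge cn,\ 0\le G\le Cn\}$, the second derivatives of $1/N$ are $O(n^{-3})$ and those of $G/N$ are $O(n^{-2})$. Expanding around the conditional means, we get

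$$E\Big(\frac1{N(y)}\Bigm| M\Big)=\frac1{w\{q+F(b)-F(y)\}}+O(h/n^2),$$

$$E(e_n'(y)\mid M)=v(b)-y-\frac{\int_y^b(v(b)-z)f(z)\,dz}{q+F(b)-F(y)}+O(h/n).$$

As a function of $y$, the first main term has second derivative $O(1/n)$. The second main term equals $e(y)$ when $q=\bar F(b)$, so its second derivative is $e''(x)+o(1)$. The symmetry of $K$ now gives (5.4), and also (5.3) for $k=1$. The case $k=2$ follows because $\operatorname{Var}(A_j\mid M)=O(h/n^3)$.

Next, write $e_n'(y)-e(y)=U(y)/N(y)$, where

$$U(y)=\sum_i(X_i'-v(y))\mathbb 1_{[X_i>y]}.$$

The summands are independent and centred. Each equals $-e(x)+O(h)$ if $y<X_i\le b$, and is $O(h)$ otherwise. Therefore $EU^4(y)=O(nh+n^2h^2)$ and

$$E\,U(x+hu)U(x+hu')=nh\,e^2(x)f(x)\{1-\max(u,u')\}+O(nh^2). \tag{5.7}$$

We also have

$$\beta_j=B(x)j^2+o(j^2)+\int K(u)\frac{U(x+ju)}{N(x+ju)}\,du,$$

where the term $o(j^2)$ is nonrandom. This gives the first part of (5.5), together with $E^\circ\beta_j^2=O(r^2)$ and $E^\circ\beta_j^4=O(r^4+r^2/n^2)$. The second part follows by the Cauchy–Schwarz inequality.

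By (5.2), replacing $N(x+ju)$ by $n\bar F(x)$ changes $\beta_j$ by $o(r)$ in $L^2$ on $\mathcal E'$. Then (5.7) yields

$$E^\circ\beta_h^2=B^2h^4+(1-\kappa)\frac{e^2fh}{n\bar F^2}+o(r^2),\qquad E^\circ\beta_0^2=\frac{e^2fh}{n\bar F^2}+o(r^2),$$

with all functions evaluated at $x$. Subtraction gives (5.6). □

**Lemma 5.2.** *Assume (A) and either (N) or (S). On $\mathcal E$ there is a $C^3$ function $\psi$, depending on the sample only through $M$, such that $\sup_s|E(|T+s|\mid M)-\psi(s)|$ is negligible and, uniformly on $\mathcal E$,*

*(a) $\psi(a_ns)/a_n=E|Z_x+s|+o(1)$ for bounded $s$;*

*(b) $\psi'(0)=-\delta_n(x)\{1+o(1)\}+O(1/a_n)$;*

*(c) $\psi''(0)\sim2p(x)/a_n$ and $\sup_s|\psi'''(s)|=O(a_n^{-2})$.*

*Under (N), moreover,*

$$\delta_n(x)\asymp\lambda_n:=nE\min(X/a_n,\,X^3/a_n^3)\to0. \tag{5.8}$$

**Proof.** Let $\phi$ be the characteristic function of $X-v(b)$ given $X>b$. For $t>0$ put

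$$\rho(t)=E(1-\cos tX),\qquad\gamma(t)=E(tX-\sin tX),\qquad Q(t)=E\min(1,t^2X^2).$$

We use the following standard relations as $t\downarrow0$ (Feller, 1971, Section XVII.5; Bingham et al., 1987, Chapter 8). Under (N),

$$Q(t)\sim2\rho(t)\sim t^2L(1/t),\qquad \gamma(t)=o(Q(t)).$$

Under (S),

$$Q(t)\sim\frac{2\bar F(1/t)}{2-\alpha},\qquad\rho(t)+i\gamma(t)\sim\Gamma(1-\alpha)\exp(-i\pi\alpha/2)\bar F(1/t).$$

The derivatives of $1-\cos z$ and $z-\sin z$ are bounded by $|z|$ and $\min(2,z^2)$, respectively. Since $v(b)$ is bounded and $\phi$ belongs to a centred law, the mean value theorem gives, uniformly in $b$,

$$\bar F(b)\{1-\operatorname{Re}\phi(t)\}=\rho(t)+O(t^2),\qquad\bar F(b)\operatorname{Im}\phi(t)=-\gamma(t)+O(tQ(t)). \tag{5.9}$$

If $EX^2=\infty$, then $t^2=o(\rho(t))$. If $EX^2<\infty$, the first quantity in (5.9) is $\tau^2(b)t^2/2+o(t^2)$ uniformly in $b$, by dominated convergence. In all cases there is therefore a $t_0>0$ such that

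$$|1-\phi(t)|\le CQ(t)\le\tfrac12,\qquad|\phi(t)|\le\exp\{-cQ(t)\},\qquad0<t\le t_0.$$

After reducing $t_0$, Potter's bounds provide $\nu\in(1,2)$ such that

$$c\min(u^\nu,u^3)\le nQ(u/a_n)\le C\max(u^\nu,u^3),\qquad0<u\le t_0a_n.$$

In this range it follows that

$$|\phi^M(u/a_n)|\le C\exp(-cu),\qquad|1-\phi^M(u/a_n)|\le C\min(1,u^\nu). \tag{5.10}$$

The same relations show that $\phi^M(u/a_n)-E\exp(iuZ_x)\to0$ for each $u>0$, uniformly in $x$ and on $\mathcal E$.

The identity $|z|=(2/\pi)\int_0^\infty(1-\cos tz)t^{-2}\,dt$ gives

$$E(|T+s|\mid M)=\frac2\pi\int_0^\infty\frac{1-\operatorname{Re}\{\exp(its)\phi^M(t)\}}{t^2}\,dt.$$

Define $\psi$ by replacing $\phi^M(t)$ with $0$ for $t>t_0$. Since $f\ge c$ on $(b,b+H)$, we have $\sup_{t\ge t_0}|\phi(t)|\le1-c$, so the change is negligible. Differentiation gives

$$\psi'(0)=\frac2\pi\int_0^{t_0}\frac{\operatorname{Im}\phi^M(t)}t\,dt,\qquad\psi''(0)=\frac2\pi\int_0^{t_0}\operatorname{Re}\phi^M(t)\,dt,$$

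and $|\psi'''(s)|\le(2/\pi)\int_0^{t_0}t|\phi(t)|^M\,dt$.

Substitute $t=u/a_n$. By (5.10), dominated convergence and Fourier inversion, we obtain (a) and (c). Under (S) we obtain in the same way $\psi'(0)\to E\operatorname{sgn}Z_x=1-2/\alpha$, which is (b).

Now assume (N). From $\gamma(t)=t\int_0^\infty(1-\cos tz)\bar F(z)\,dz$ and Fubini's theorem,

$$\delta_n(x)=\frac2\pi\int_0^\infty n\gamma(u/a_n)\exp\{-\tau^2(x)u^2/2\}\,\frac{du}u. \tag{5.11}$$

The function $z-\sin z$ is comparable with $\min(z,z^3)$ on $(0,\infty)$. Hence

$$c\lambda_n\min(u,u^3)\le n\gamma(u/a_n)\le C\lambda_n\max(u,u^3). \tag{5.12}$$

Together with $\gamma=o(Q)$, these two formulas prove (5.8).

At $t=u/a_n\le t_0$, write $\operatorname{Im}\phi^M=k_n(u)\,n\bar F(b)\operatorname{Im}\phi$, where

$$k_n(u)=|\phi|^M\cdot\frac{\sin(M\arg\phi)}{M\arg\phi}\cdot\frac{\arg\phi}{\operatorname{Im}\phi}\cdot\frac M{n\bar F(b)},$$

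the ratios being extended by continuity. For fixed $u$, (5.9) and (5.12) give $M\arg\phi\to0$. Thus $k_n(u)-\exp\{-\tau^2(x)u^2/2\}\to0$, while $|k_n(u)|\le C\exp(-cu)$. By (5.9),

$$n\bar F(b)\operatorname{Im}\phi(u/a_n)=-n\gamma(u/a_n)+O\{u(1+u^3)/a_n\}.$$

Using (5.11), (5.12) and dominated convergence, we conclude that $\psi'(0)=-\delta_n(x)+o(\lambda_n)+O(1/a_n)$. This is (b). □

**Proof of Lemma 2.1.** In both regimes $c\sqrt n\le a_n=o(n)$, so $h\to0$. By (5.5), $n\beta_h/a_n-\ell B(x)\to0$ in $L^2$ on $\mathcal E$. Relations (5.1) and (5.2), together with Lemma 5.2(a), then give (2.3).

Let $\ell=0$, and put $\varepsilon_n=nr^2/a_n=(nh^4+h)/a_n$. On $\mathcal E$, up to a negligible term,

$$E(|A_jT+\beta_j|\mid X')=A_j\psi(\beta_j/A_j).$$

By Taylor's formula and (5.5), the difference $E|\hat e_{n,h}(x)-e(x)|-E|e_n(x)-e(x)|$ equals, up to a negligible term,

$$E^\circ\{\psi(0)(A_h-A_0)\}+E^\circ\{\psi'(0)(\beta_h-\beta_0)\}+E^\circ\Big\{\frac{\psi''(0)}2\Big(\frac{\beta_h^2}{A_h}-\frac{\beta_0^2}{A_0}\Big)\Big\}+O\Big(\varepsilon_n\frac{nr+1}{a_n}\Big).$$

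We take the four terms in turn.

By (5.3), the first is $O(a_nh^2/n+a_nh/n^2)$. Here $a_nh/n^2=o(\varepsilon_n)$. Under (S), $a_nh^2/n=o(|D_n|h^2)$. Under (N), we have $a_n=n^{1/2+o(1)}$, and the inequality $n^{1/3}h^2\le h+nh^4$ gives $a_nh^2/n\le a_n^2n^{-4/3}\varepsilon_n=o(\varepsilon_n)$.

By (5.4) and Lemma 5.2(b), the second is

$$-\delta_n(x)B(x)h^2\{1+o(1)\}+O(h^2/a_n+h/n),$$

and $h^2/a_n+h/n=o(\varepsilon_n)$.

By (5.2), (5.5), (5.6) and Lemma 5.2(c), the third is

$$\bar F(x)p(x)\{B^2(x)nh^4-V(x)h\}/a_n+o(\varepsilon_n).$$

The fourth is $o(\varepsilon_n)$, since $nr\le nh^2+\sqrt{nh}=o(a_n)$.

As $B$ has constant sign, integration with respect to $\omega$ gives (2.4). □

**Proof of Theorem 2.1.** We first localize the minimizer. Recall that $Ee_n(y)=e(y)\{1-F^n(y)\}$ (Yang, 1978; Abdous and Berred, 2005, Lemma 2.1). Since $e''$ has a constant nonzero sign on $J$, Jensen's inequality gives

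$$R_n(h)\ge ch^2-C\exp(-cn),\qquad0\le h\le H. \tag{5.13}$$

By (2.3), $R_n(0)=O(a_n/n)$. Hence $nh_{1,n}^2/a_n$ is bounded, and (2.3) shows that each of its limit points minimizes $\Lambda$ on $[0,\infty)$.

The function $\Lambda$ is strictly convex and tends to infinity. Its derivative at $0$ vanishes under (N) and equals $(1-2/\alpha)\int B\,d\omega$ under (S). This proves (ii). In the situation of (i), it shows that $nh_{1,n}^2/a_n\to0$.

Consider (i). The left side of (2.2) is an increasing homeomorphism from $(0,\infty)$ onto $\mathbb R$, so $y_n$ is well defined. Moreover,

$$y_n\ge\frac c{1+|\theta_n|}\ge\frac cn,\qquad y_n^2\le C(1+\theta_n^+).$$

Put $\bar h_n=y_nn^{-1/3}$. Then $n\bar h_n^2/a_n\le C(n^{1/3}/a_n+D_n^+)\to0$, by (5.8) under (N) and because $D_n<0$ otherwise. Thus (2.4) applies to both $h_{1,n}$ and $\bar h_n$.

With $h=yn^{-1/3}$, the main term of $a_nn^{1/3}\{R_n(h)-R_n(0)\}$ is

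$$P_n(y)=\mathcal By^4-\theta_ny^2-\mathcal Vy.$$

From (2.2) we get the identity

$$P_n(y)-P_n(y_n)=\Big(\frac{y-y_n}{y+y_n}\Big)^2W_n(y),\qquad W_n(y)=\mathcal B(y+y_n)^4+\frac{\mathcal V(y+y_n)^2}{2y_n}.$$

For all $y\ge0$ we also have

$$y^4+|\theta_n|y^2+y\le CW_n(y),\qquad c/n\le W_n(y_n)\le16W_n(y).$$

Take $y=n^{1/3}h_{1,n}$. After rescaling, the remainders in (2.4) at $h_{1,n}$ and at $\bar h_n$ are both $o(W_n(y))$. Hence $R_n(h_{1,n})\le R_n(\bar h_n)$ forces $(y-y_n)/(y+y_n)\to0$, that is, $h_{1,n}\sim\bar h_n$. The formula for the gain follows from $-P_n(y_n)=W_n(0)=\mathcal By_n^4+\mathcal Vy_n/2$. □

**Proof of Theorem 2.2.** *Step 1: part (i) under (N).* By Theorem 2.1, $h_{1,n}\asymp n^{-1/3}$ if and only if $\theta_n$ is bounded. By (5.8),

$$|\theta_n|\asymp a_nn^{2/3}E\min\Big(\frac X{a_n},\frac{X^3}{a_n^3}\Big)\asymp a_nn^{2/3}\int_0^\infty\min(1,u^2)\bar F(ua_n)\,du. \tag{5.14}$$

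The last integral is at least $\bar F(a_n)/3$. Since $a_n=n^{1/2+o(1)}$ and $a_{n+1}/a_n\to1$, boundedness of $\theta_n$ implies $\bar F(t)\le t^{-7/3+o(1)}$, and hence $EX^2<\infty$. The tail condition in (i) also implies $EX^2<\infty$. So we may assume a finite variance.

With $t=a_n=\sqrt n$ and $g(t)=t^{7/3}\bar F(t)$, relation (5.14) gives

$$cg(t)\le|\theta_n|\le C\int_0^\infty\min(1,u^2)u^{-7/3}g(ut)\,du.$$

The function $\min(1,u^2)u^{-7/3}$ is integrable. Therefore $\theta_n$ is bounded if and only if $g$ is bounded, and

$$\theta_n\to0\iff\bar F(t)=o(t^{-7/3}). \tag{5.15}$$

To complete (i), suppose that $EX^2=\infty$ and $h_{1,n}\asymp n^{-1/3}$. In Steps 2 and 3 we show that (N) then holds, which contradicts Step 1.

*Step 2: the centred sums are positive with probability tending to $1/2$.* Put $S_n=\sum_{i\le n}(X_i-EX)$ and $\sigma_n=E\operatorname{sgn}S_n$. By Fatou's lemma,

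$$t^{-2}\{1-|E\exp(itX)|^2\}=t^{-2}E\{1-\cos t(X_1-X_2)\}\to\infty\qquad(t\to0).$$

So the characteristic function of $S_n/\sqrt n$ tends to $0$ away from the origin. Integrating it against the standard normal density gives $E\exp\{-S_n^2/(2n)\}\to0$. Thus

$$|S_n|/\sqrt n\to\infty\quad\text{in probability}. \tag{5.16}$$

Take any sequence $h\asymp n^{-1/3}$. The difference $S_n-T=\sum_i(X_i'-EX)$ is a sum of independent bounded centred variables, so it is $O(\sqrt n)$ in $L^2$. By (5.16) and the law of large numbers in $L^1$,

$$P(|T|\le\sqrt n)\to0,\qquad E\operatorname{sgn}T=\sigma_n+o(1),\qquad E|T|=o(n).$$

Apply to (5.1) the inequality

$$\big|\,|z+\beta|-|z|-\beta\operatorname{sgn}z\,\big|\le2|\beta|\,\mathbb 1_{[|z|\le|\beta|]},$$

with $z=A_jT$ and $\beta=\beta_j$. By (5.5), $E^\circ\beta_j^2=O(h^4)$ and $\beta_j/A_j=O_P(n^{1/3})$. The Cauchy–Schwarz inequality then shows that the right side has expectation $o(h^2)$ on $\mathcal E$. Conditioning on $M$ and using (5.3) and (5.4), we find

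$$E^\circ\{(A_h-A_0)|T|\}=o(h^2),\qquad E^\circ\{(\beta_h-\beta_0)\operatorname{sgn}T\}=\sigma_nB(x)h^2+o(h^2).$$

Consequently

$$R_n(h)-R_n(0)=h^2\Big\{\sigma_n\int B\,d\omega+o(1)\Big\}.$$

The inequality $R_n(h_{1,n})\le R_n(0)$ gives $\limsup\sigma_n\int B\,d\omega\le0$. The inequality $R_n(h_{1,n})\le R_n(2h_{1,n})$ gives $\liminf\sigma_n\int B\,d\omega\ge0$. Hence $\sigma_n\to0$.

*Step 3: (N) holds.* We have arrived at Spitzer's condition with limit $1/2$. Its link with domains of attraction in the one-sided case is classical (Doney, 1977; Bertoin, 1996, Chapter VII). We include the short argument that is needed here.

Let $\Pi$ be a unit Poisson process independent of the $X_i$, and put $\zeta_t=tEX-\sum_{i\le\Pi_t}X_i$. Then $E|\zeta_t+S_{\lfloor t\rfloor}|=O(\sqrt t)$, so $P(\zeta_t>0)\to1/2$ by (5.16) and Step 2. The Lévy process $\zeta$ has no positive jumps, and its Laplace exponent is

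$$\Psi(\lambda)=E\{\exp(-\lambda X)-1+\lambda X\}.$$

For such a process and $q=\Psi(\lambda)>0$, the measure $\int_0^\infty\exp(-qt)P(\zeta_t\in dz)\,dt$ has density $\exp(-\lambda z)/\Psi'(\lambda)$ on $z>0$ (Kyprianou, 2014, Corollary 8.9). Therefore, as $\lambda\downarrow0$,

$$\frac{\Psi(\lambda)}{\lambda\Psi'(\lambda)}=q\int_0^\infty\exp(-qt)P(\zeta_t>0)\,dt\to\frac12.$$

With $Y=\lambda X$, this says that

$$E\{Y-2+(2+Y)\exp(-Y)\}=2\Psi(\lambda)-\lambda\Psi'(\lambda)=o(\Psi(\lambda)).$$

The integrand on the left is comparable with $\min(Y,Y^3)$, while $\Psi(\lambda)$ is comparable with $E\min(Y,Y^2)$. It follows that $E(Y;Y>1)=o\{E(Y^2;Y\le1)\}$, and so $t^2\bar F(t)=o(L(t))$. This is Lévy's criterion for the slow variation of $L$ (Feller, 1971, Section XVII.5). Part (i) is proved.

*Step 4: part (ii).* Let $EX^2<\infty$. By (5.1),

$$E^\circ(\hat e_{n,j}(x)-e(x))^2=E^\circ\{A_j^2M\operatorname{Var}(X\mid X>b)+\beta_j^2\}.$$

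In particular $R_n^{(2)}(0)=O(1/n)$. Since $R_n^2\le R_n^{(2)}$, inequality (5.13) gives $h_{2,n}\to0$. For $h\to0$, relations (5.3) and (5.6) give, up to a negligible term,

$$R_n^{(2)}(h)-R_n^{(2)}(0)=h^4\int B^2\,d\omega-\frac hn\int V\,d\omega+o(h^4+h/n).$$

The minimization in the proof of Theorem 2.1, with $\theta_n$ replaced by $0$, yields (2.5).

If $\omega$ is a point mass, (2.5) reads $n^{1/3}h_{2,n}\to\{\mathcal V/(4\mathcal B)\}^{1/3}$. By (2.2), $y_n$ has this limit if and only if $\theta_n\to0$. An appeal to (5.15) completes the proof. □

**Proof of Theorem 3.1.** If $EX^{7/3}<\infty$, then $\bar F(t)=o(t^{-7/3})$. By (5.15) and Theorem 2.1,

$$h_{1,n}\sim\{\mathcal V/(4\mathcal Bn)\}^{1/3}.$$

Since $e'=ef/\bar F-1$, the integrands that define $\mathcal B$ and $\mathcal V$ are continuous functions of $(\bar F,e,\tau,f,f')$. The empirical versions of $\bar F$, $e$ and $\tau$ are uniformly consistent on $I$. So are the kernel estimators of $f$ and $f'$ with a smooth compactly supported kernel and bandwidth $n^{-1/5}$. Indeed, their biases vanish by (A), and integration by parts bounds their random errors by $Cn^{2/5}\sup_y|N(y)/n-\bar F(y)|=O_P(n^{-1/10})$. Substituting these estimators gives a consistent selector.

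For the negative part we hide small masses far in the tail, in the spirit of Bahadur and Savage (1956). Let $F_0$ have MRL $2\pm\frac12\exp(-x)$, with the sign chosen according to the desired case. It satisfies (A) and has moments of all orders. For $j\ge j_0$ put

$$t_j=2^{j^4},\qquad n_j=t_j^2,\qquad\pi_j=\exp(ji_j)\,t_j^{-7/3},$$

where the integers $i_j\in\{1,\dots,j\}$ will be chosen below. Let $F$ be the mixture that gives mass $\pi_j$ to each point $t_j$ and the remaining mass to $F_0$.

Whatever the $i_j$, we have $\sum_j\pi_jt_j^s<\infty$ for every $s<7/3$. Near $I$, the functions $\bar F$, $\int_x^\infty\bar F$, $f$ and $f'$ differ from those of $F_0$ by $O(\sum_{j\ge j_0}\pi_jt_j)$. We may therefore fix $j_0$ so large that $F$ satisfies (A), with the desired sign, for all choices of the $i_j$.

By (5.14), $|\theta_{n_j}|$ is of the order of

$$\exp(ji_j)+\sum_{k<j}\exp(ki_k)\Big(\frac{t_k}{t_j}\Big)^{2/3}+\sum_{k>j}\exp(ki_k)\Big(\frac{t_j}{t_k}\Big)^{4/3}+O(t_j^{-2/3}).$$

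Since $ki_k\le k^2$, both sums tend to $0$. Put $\eta=1/2$ in the convex case and $\eta=-1$ in the concave case. Theorem 2.1 and (4.1) show that, for every choice of the sequence $(i_j)$,

$$\log(n_j^{1/3}h_{1,n_j})=\eta\,ji_j+O(1). \tag{5.17}$$

We now choose the $i_j$ inductively. Let $F^{(j)}$ be the mixture built with the atoms $t_k$, $k<j$, only. The $j$ open intervals with centres $\eta ji$, $1\le i\le j$, and radius $j/4$ are disjoint. Under $F^{(j)}$, at least one of them contains $\log(n_j^{1/3}\hat h_{n_j})$ with probability at most $1/j$. Let $i_j$ be its index.

The total variation distance between samples of size $n_j$ from $F$ and from $F^{(j)}$ is at most

$$n_j\sum_{k\ge j}\pi_k\le\sum_{k\ge j}\exp(k^2)\,t_k^{-1/3}\to0.$$

Combining this with (5.17), we obtain

$$P_F\big\{|\log(\hat h_{n_j}/h_{1,n_j})|\ge j/5\big\}\to1.\qquad\square$$

## References

Abdous, B., Berred, A., 2005. Mean residual life estimation. J. Statist. Plann. Inference 132, 3–19.

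Azzalini, A., 1981. A note on the estimation of a distribution function and quantiles by a kernel method. Biometrika 68, 326–328.

Bahadur, R.R., Savage, L.J., 1956. The nonexistence of certain statistical procedures in nonparametric problems. Ann. Math. Statist. 27, 1115–1122.

Bertoin, J., 1996. Lévy Processes. Cambridge University Press, Cambridge.

Bingham, N.H., Goldie, C.M., Teugels, J.L., 1987. Regular Variation. Cambridge University Press, Cambridge.

Devroye, L., 1989. The double kernel method in density estimation. Ann. Inst. H. Poincaré Probab. Statist. 25, 533–580.

Doney, R.A., 1977. A note on a condition satisfied by certain random walks. J. Appl. Probab. 14, 843–849.

Fauzi, R.R., Maesono, Y., 2020. Boundary-free estimators of the mean residual life function by transformation. arXiv:2005.13805.

Feller, W., 1971. An Introduction to Probability Theory and Its Applications, vol. II, 2nd Edition. Wiley, New York.

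Guillamón, A., Navarro, J., Ruiz, J.M., 1998. Nonparametric estimator for mean residual life and vitality function. Statist. Papers 39, 263–276.

Hall, P., 1982. Rates of Convergence in the Central Limit Theorem. Pitman, London.

Hall, P., Wand, M.P., 1988a. Minimizing $L_1$ distance in nonparametric density estimation. J. Multivariate Anal. 26, 59–88.

Hall, P., Wand, M.P., 1988b. On the minimization of absolute distance in kernel density estimation. Statist. Probab. Lett. 6, 311–314.

Ibragimov, I.A., 1966. On the accuracy of Gaussian approximation to the distribution functions of sums of independent variables. Theory Probab. Appl. 11, 559–579.

Kozek, A.S., Jersky, B., 2013. Variance reduction by smoothing revisited. Probab. Math. Statist. 33, 79–92.

Kyprianou, A.E., 2014. Fluctuations of Lévy Processes with Applications, 2nd Edition. Springer, Heidelberg.

Moriyama, T., 2024. On tail inference in iid settings with nonnegative extreme value index. arXiv:2409.00906.

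Schucany, W.R., 1989. Locally optimal window widths for kernel density estimation with large samples. Statist. Probab. Lett. 7, 401–405.

Wand, M.P., 1990. On exact $L_1$ rates of convergence in non-parametric kernel regression. Scand. J. Statist. 17, 251–256.

Yang, G.L., 1978. Estimation of a biometric function. Ann. Statist. 6, 112–116.
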